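\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Feasible smoothing accelerated projected gradient methods\\ with optimal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feasible smoothing method of Nishioka and Kanno solves nonsmooth convex problems at the rate $O(k^{-1}\log k)$. Other methods reach the order $k^{-1}$, which leaves the question of the best constant. We give a feasible method that uses the same assumptions and the same smoothing parameters $\mu_0/(k+1)$, removes the logarithm, and has an explicit leading constant. When the smooth approximations exist on an arbitrarily small dilation of the feasible set, a matching lower bound shows that this constant is optimal for every $\mu_0$. For the best $\mu_0$ its normalized value is $1.9879\ldots$, and no prescribed sequence of smoothing parameters does better. If the number of iterations is known, the optimal constant among all deterministic methods is $3\sqrt6/4=1.8371\ldots$, and a feasible method attains it. Without the dilation, these two constants are attained within a factor of $\sqrt2$.
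\end{abstract}

\section{Introduction}

Smoothing methods \cite{nesterov05,beck12} minimize a nonsmooth convex function $f$ through approximations $f_\mu$ whose error is at most $\beta\mu$ and whose gradients are $(L'+L/\mu)$-Lipschitz continuous. Motivated by structural optimization, Nishioka and Kanno \cite{nk} proposed an accelerated smoothing method, S-APG, that evaluates gradients only at feasible points. It uses $\mu_k=\mu_0/(k+1)$ and does not need the number of iterations in advance. If $R$ bounds the distance from the initial point to a solution, their Theorem 1 bounds the error after $k$ iterations, up to lower-order terms, by
\begin{equation}\label{old}
\frac1k\left(\frac{2LR^2}{\mu_0}+6\beta\mu_0\log k\right).
\end{equation}

Bounds of the form $CR\sqrt{\beta L}/k$ are known in several settings. If $k$ is given in advance, a fixed smoothing parameter yields $C=2\sqrt2$ \cite{nesterov05,beck12}. This drops to $C=2$ when $f_\mu$ is smooth on the whole space and an optimized method \cite{kim16,jang} is used. If $k$ is not given, the order $k^{-1}$ is attained for convolution smoothing, with feasible iterates \cite{duchi12}, and for quadratic smoothing of max-type functions \cite{tran17,bot20}. The constant in \cite{tran17} is $\sqrt6$. Restarting also removes the need to know $k$ \cite{renegar22,wu26,xin26}, at the cost of at least a constant factor. Optimal constants are known for smooth, composite, and some nonsmooth problems \cite{drori17,jang,zoll26}. To our knowledge, they have not been determined for the general smoothing model of \cite{nk}.

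This paper determines them when the approximations exist on an arbitrarily small dilation of the feasible set. Put $\theta=1$ in that case, and $\theta=0$ under the assumptions of \cite{nk} alone. Our main result (Theorem \ref{t_any}) keeps the feasibility and the smoothing parameters of S-APG, needs neither $k$ nor $R$, and replaces \eqref{old} by
\begin{equation}\label{new}
\frac{(q+o(1))\beta\mu_0}{k},\qquad\text{where $q>1$ solves}\quad q-\frac1q-2\log q=\frac{LR^2}{2(1+\theta)\beta\mu_0^2}.
\end{equation}
The $o(1)$ term is uniform over problems and dimensions. For $\theta=1$, no deterministic method using these smoothing parameters has a smaller leading constant. The best $\mu_0$ then gives $C=1.9879\ldots$, and this is optimal among all prescribed parameter sequences. For either value of $\theta$, the best $\mu_0$ beats the corresponding fixed-parameter bound above, although that bound is tuned to $k$. When $k$ is known, we obtain $C=\sqrt{27/(4(1+\theta))}$ (Theorem \ref{t_fix}). For $\theta=1$ this is optimal even among methods that choose $\mu$ adaptively. The three lower bounds form Theorem \ref{t_low}.

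Throughout, $\ang{\cdot,\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\R^m$, $\Pi_S$ is the projection onto $S$, and $[t]_+=\max\{t,0\}$.

\section{Problem setting}

Let $S\subseteq\R^m$ be nonempty, closed, and convex. The problem is
\begin{equation}\label{p}
\underset{x\in S}{\mathrm{Minimize}}\ \ f(x).
\end{equation}
For $\delta\ge0$, the dilation of $S$ is the convex set
\[
S_\delta=S+\delta(S-S)=\{x+t(z-z'):x,z,z'\in S,\ 0\le t\le\delta\}.
\]

\begin{asm}\label{asm}
Constants $L,\beta>0$ and $L',\delta\ge0$ and functions $f_\mu$ $(\mu\ge0)$ with $f_0=f$ satisfy the following.
\begin{enumerate}
\item[(i)] Every $f_\mu$ is convex on $S_\delta$, and \eqref{p} has a solution $x^*$.
\item[(ii)] For $\mu>0$, $f_\mu$ is differentiable on $S_\delta$, and its gradient is $(L'+L/\mu)$-Lipschitz continuous there.
\item[(iii)] $0\le f_\nu(x)-f_\mu(x)\le\beta(\mu-\nu)$ for all $x\in S_\delta$ and $\mu\ge\nu\ge0$.
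\end{enumerate}
\end{asm}

The case $\delta=0$ is Assumption 1 of \cite{nk}. We set $\theta=0$ if $\delta=0$ and $\theta=1$ if $\delta>0$. Points of $S_\delta\setminus S$ occur only in the proofs.

A \emph{call} is one evaluation of the pair $(f_\mu(y),\nabla f_\mu(y))$ with $\mu>0$. We write $f^*=f(x^*)$, denote the initial point by $\bar x\in S$, and let $R>0$ be any number with $\|\bar x-x^*\|\le R$. We also define
\begin{equation}\label{xi}
\Xi(q)=\int_0^q\left[1-\frac1t\right]_+^2dt,\qquad C_*=\min_{q>1}\frac{q}{2\sqrt{\Xi(q)}}=1.9879\ldots.
\end{equation}
On $[1,\infty)$, $\Xi(q)=q-1/q-2\log q$ increases strictly from $0$ to $\infty$, so the number $q$ in \eqref{new} is well defined. The inequality $C_*<2$ follows from $\Xi(5)=4.8-2\log5>25/16$.

\section{Motivating example}

Assumption \ref{asm} holds for every $\delta$ if the approximations have the required properties on $\R^m$, as Moreau envelopes of Lipschitz convex functions do. A positive $\delta$ is also available in the application of \cite{nk}, where the objective is not defined on the whole space. That application is the robust truss design problem with
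\[
f(x)=\lambda_1(Q^{\mathrm T}K(x)^{-1}Q),\qquad S=\{x:\ang{l,x}\le V_0,\ x_j\ge x_{\min}\ (j=1,\ldots,m)\}.
\]
Here $l$ has positive entries, $x_{\min}>0$, $Q$ has $r$ columns, and $\lambda_1\ge\dots\ge\lambda_r$ denote eigenvalues. The stiffness matrix $K(x)$ is linear in $x$ and positive definite for positive $x$. The approximation is
\[
f_\mu(x)=\mu\log\Big(\frac1r\sum_{i=1}^r\exp\big(\lambda_i(Q^{\mathrm T}K(x)^{-1}Q)/\mu\big)\Big).
\]

\begin{prp}
This problem satisfies Assumption \ref{asm} for some $\delta>0$.
\end{prp}
\begin{proof}
Let $S'$ be the feasible set obtained by replacing $(V_0,x_{\min})$ with $(2V_0,x_{\min}/2)$. By \cite[Proposition 1]{nk}, the functions $f_\mu$ are convex on $S'$ and satisfy (ii) and (iii) there, for some $L,L'$ and any $\beta\ge\log r$. The set $S$ is compact and lies in the interior of $S'$. Hence a solution exists, and $S_\delta\subseteq S'$ for small $\delta>0$.
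\end{proof}

\section{Proposed method for a known number of iterations}

Both of our methods are built on Algorithm \ref{a_basic}.

\begin{algorithm}[ht]
\caption{Basic feasible scheme}\label{a_basic}
\begin{algorithmic}[1]
\Statex \textbf{input:} $x^0,z^0\in S$, $A_0\ge0$, $\kappa>0$, smoothing parameters $\nu_1\ge\dots\ge\nu_M>0$, and weights $b_i>0$, $c_i$ with $c_1=0$ and $0\le c_i\le b_{i-1}$ for $i\ge2$
\For{$i=1,\ldots,M$}
\State $\Lambda_i=L'+L/\nu_i$,\quad $a_i=b_i+c_i$,\quad $A_i=A_{i-1}+a_i$,
\State $y^i=(A_{i-1}x^{i-1}+a_iz^{i-1})/A_i$,\quad $g^i=\nabla f_{\nu_i}(y^i)$,
\State $x^i=\Pi_S(y^i-g^i/\Lambda_i)$,
\State $z^i=\Pi_S(z^{i-1}-a_ig^i/\kappa)$.
\EndFor
\end{algorithmic}
\end{algorithm}

All its points lie in $S$. With $c_i=0$ it is a two-projection accelerated scheme of the type in \cite{nesterov05}. The choice $c_i\approx b_i$ corresponds to the doubled step of the optimized gradient method \cite{drori14,kim16}. The usual proof for that step uses an interpolation inequality which can fail for functions defined only on a subset of $\R^m$ \cite{drori18}. We instead compare two consecutive local approximations at one point of $S_\delta$.

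Define
\begin{gather*}
\ell_i(v)=f_{\nu_i}(y^i)+\ang{g^i,v-y^i},\qquad Q_i(v)=\ell_i(v)+\beta\nu_i+\frac{\Lambda_i}2\|v-y^i\|^2,\\
U_i=Q_i(x^i),\qquad H_i(v)=\ang{\nabla Q_i(x^i),v-x^i}.
\end{gather*}
Since $x^i$ minimizes the quadratic $Q_i$ over $S$, we have
\begin{equation}\label{expand}
Q_i(v)=U_i+H_i(v)+\frac{\Lambda_i}2\|v-x^i\|^2\quad(v\in\R^m),\qquad H_i\ge0\ \text{on }S.
\end{equation}
Assumption \ref{asm} and the descent lemma give, for $v\in S_\delta$ and $0\le\nu\le\nu_i$,
\begin{equation}\label{sand}
\ell_i(v)\le f_{\nu_i}(v)\le f(v),\qquad f_\nu(v)+\beta\nu\le f_{\nu_i}(v)+\beta\nu_i\le Q_i(v).
\end{equation}
In particular, $f(x^i)\le U_i$.

\begin{lmm}\label{l_lyap}
Let Assumption \ref{asm} hold and let $U_0\ge f_{\nu_1}(x^0)+\beta\nu_1$. Suppose that
\begin{equation}\label{cond}
c_i\le\delta A_{i-1},\qquad \frac{\Lambda_ib_i^2}{A_i}+\frac{\Lambda_{i-1}c_i^2}{A_{i-1}}\le\kappa\qquad(i=1,\ldots,M),
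\end{equation}
where terms containing $c_1$ are read as zero. Then, for every $u\in S$,
\begin{equation}\label{basic}
A_MU_M\le A_0U_0+\sum_{i=1}^Ma_i\big(\ell_i(u)+\beta\nu_i\big)+\frac\kappa2\|z^0-u\|^2.
\end{equation}
\end{lmm}
\begin{proof}
We use the Lyapunov function
\[
\mathcal E_i=A_iU_i+b_iH_i(z^i)+\frac\kappa2\|z^i-u\|^2,
\]
with $b_0H_0=0$. Fix $i$ and put $d=z^i-z^{i-1}$ and
\[
w=y^i+\frac{b_i}{A_i}d=\frac{A_{i-1}x^{i-1}+c_iz^{i-1}+b_iz^i}{A_i},\qquad v=x^{i-1}-\frac{c_i}{A_{i-1}}d.
\]
Then $v\in S_\delta$ by \eqref{cond}, and $A_iw=A_{i-1}v+a_iz^i$. Since $H_i$ is affine and nonnegative on $S$, we have $A_iH_i(w)\ge b_iH_i(z^i)$. Thus \eqref{expand} and the definition of $Q_i$ give
\begin{align}
A_iU_i+b_iH_i(z^i)&\le A_iQ_i(w)\notag\\
&=A_{i-1}\big(\ell_i(v)+\beta\nu_i\big)+a_i\big(\ell_i(z^i)+\beta\nu_i\big)+\frac{\Lambda_ib_i^2}{2A_i}\|d\|^2.\label{fwd}
\end{align}
For $i\ge2$,
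\begin{align}
A_{i-1}\big(\ell_i(v)+\beta\nu_i\big)&\le A_{i-1}Q_{i-1}(v)\notag\\
&=A_{i-1}U_{i-1}+c_i\big(H_{i-1}(z^{i-1})-H_{i-1}(z^i)\big)+\frac{\Lambda_{i-1}c_i^2}{2A_{i-1}}\|d\|^2\notag\\
&\le A_{i-1}U_{i-1}+b_{i-1}H_{i-1}(z^{i-1})+\frac{\Lambda_{i-1}c_i^2}{2A_{i-1}}\|d\|^2.\label{bwd}
\end{align}
The first line uses \eqref{sand} for the indices $i$ and $i-1$, the second uses \eqref{expand}, and the third uses $H_{i-1}\ge0$ on $S$ and $0\le c_i\le b_{i-1}$. For $i=1$ we have $v=x^0$, and the resulting bound holds by the choice of $U_0$.

Finally, $z^i$ minimizes $a_i\ell_i+\frac\kappa2\|\cdot-z^{i-1}\|^2$ over $S$, so strong convexity gives
\begin{equation}\label{three}
a_i\ell_i(z^i)+\frac\kappa2\|d\|^2+\frac\kappa2\|z^i-u\|^2\le a_i\ell_i(u)+\frac\kappa2\|z^{i-1}-u\|^2.
\end{equation}
Adding \eqref{fwd}--\eqref{three} and using \eqref{cond}, we get $\mathcal E_i\le\mathcal E_{i-1}+a_i(\ell_i(u)+\beta\nu_i)$. Summation over $i$ and $\mathcal E_M\ge A_MU_M$ prove \eqref{basic}.
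\end{proof}

Suppose that $R$ and the number $N$ of calls are known. Let $\theta_i=1$ if $\delta(i-1)\ge3/2$, and $\theta_i=0$ otherwise. Run Algorithm \ref{a_basic} with $M=N$, $x^0=z^0=\bar x$, $A_0=0$, and
\begin{equation}\label{par}
\begin{gathered}
b_i=\Big(\sum_{j=1}^i\frac{1+\theta_j}2\Big)^{1/2},\qquad c_i=\theta_ib_{i-1},\qquad T=b_N^2,\\
\bar\nu=\frac R4\sqrt{\frac{3(1+\theta)L}{\beta T}},\qquad \nu_i=\frac{\bar\nu}{b_i},\qquad \kappa=\frac{3(1+\theta)}4\Big(\sqrt2L'+\frac L{\bar\nu}\Big).
\end{gathered}
\end{equation}
The smoothing parameter thus decays like $i^{-1/2}$. We have $T=N/2$ if $\delta=0$, and $T\ge N-\frac12\lceil3/(2\delta)\rceil$ if $\delta>0$.

\begin{thm}\label{t_fix}
Under Assumption \ref{asm}, Algorithm \ref{a_basic} with the parameters \eqref{par} satisfies, for every $N\ge1$,
\[
f(x^N)-f^*\le\frac{\sqrt{27(1+\theta)}}4\,\frac{R\sqrt{\beta L}}{T}+\frac{L'R^2}{T^{3/2}}.
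\]
The leading term is $\frac{3\sqrt3}2R\sqrt{\beta L}/N$ for $\delta=0$ and $\frac{3\sqrt6}4R\sqrt{\beta L}/N$ for $\delta>0$.
\end{thm}
\begin{proof}
The intervals $I_j=[b_j^2-\frac12,\,b_j^2+\frac12\theta_{j+1}]$ for $1\le j<i$ and $I_i=[b_i^2-\frac12,\,b_i^2]$ partition $[0,b_i^2]$. The midpoint of $I_j$ is at most $b_j^2$, so by concavity the mean of $\sqrt t$ over $I_j$ is at most $b_j$. Hence
\[
A_i=\sum_{j=1}^{i-1}(1+\theta_{j+1})b_j+b_i=2\sum_{j=1}^i|I_j|b_j\ge2\int_0^{b_i^2}\sqrt t\,dt=\frac43b_i^3.
\]
If $\theta_i=1$, then $c_i/A_{i-1}\le3/(4b_{i-1}^2)\le3/(2(i-1))\le\delta$. Since $b_i\ge1/\sqrt2$, we also have
\[
\frac{\Lambda_ib_i^2}{A_i}\le\frac34\Big(\frac{L'}{b_i}+\frac L{\bar\nu}\Big)\le\frac\kappa{1+\theta}.
\]
Together with $c_i^2\le\theta b_{i-1}^2$, this proves \eqref{cond}. Moreover, $\sum_ia_i\nu_i\le\sum_i(1+\theta_i)\bar\nu=2T\bar\nu$. Lemma \ref{l_lyap} with $u=x^*$ and \eqref{sand} now give
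\[
f(x^N)-f^*\le\frac{\kappa R^2/2+2\beta T\bar\nu}{\frac43T^{3/2}}
=\frac{3\sqrt{3(1+\theta)}}4\,\frac{R\sqrt{\beta L}}T+\frac{9\sqrt2(1+\theta)}{32}\,\frac{L'R^2}{T^{3/2}}.
\]
The last coefficient is less than $1$.
\end{proof}

\section{Proposed method for an unknown number of iterations}

From now on the $i$-th call uses the parameter $\mu_0/i$, exactly as in S-APG. Early calls have a large smoothing error, and keeping their weight in the estimate produces the logarithm in \eqref{old}. We shall see that the best bound after $k$ calls essentially discards the first $k/q^2$ of them. Since $k$ and $q$ are unknown, we maintain several lower models of $f$, started at different times, and let every call serve all of them.

Algorithm \ref{a_any} works in rounds, and round $n$ makes the calls $n^2+1,\ldots,(n+1)^2$. Model $j$ consists of a weight $B_j>0$, a function $\psi_j$, and a number $D_j$ that measures how far the model lags behind its target estimate. These variables are overwritten as the algorithm proceeds. Let $\vartheta_n=1$ if $\delta n\ge1$, and $\vartheta_n=0$ otherwise. Put
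\begin{gather*}
\sigma_n=1+2n(1+\vartheta_n),\qquad \eta_n=\frac{\sigma_n^2}{(1+\vartheta_n)\big(L'+L(n+1)^2/\mu_0\big)},\qquad \varepsilon_n=\frac{\beta\mu_0}{n^2},\\
L_0=L'+L/\mu_0,\qquad \bar\ell(u)=f_{\mu_0}(\bar x)+\ang{\nabla f_{\mu_0}(\bar x),u-\bar x}.
\end{gather*}

\begin{algorithm}[ht]
\caption{Feasible smoothing method with shared calls}\label{a_any}
\begin{algorithmic}[1]
\Statex \textbf{input:} $\bar x\in S$, $\mu_0>0$
\State Let $\hat x^1$ and $V_1$ be the minimizer and the minimum of $\bar\ell+\beta\mu_0+\frac{L_0}2\|\cdot-\bar x\|^2$ over $S$.
\For{$n=1,2,\ldots$}
\State If $n=j^{12}$ for an integer $j$, create model $j$: $B_j=\frac1{jL_0}$, $\psi_j=B_j\bar\ell+\frac12\|\cdot-\bar x\|^2$, $D_j=0$.
\State For every model, set $\alpha_j=\min\{B_j,\sqrt{\eta_nB_j}\}$, $\omega_j=1+j^3[D_j]_+$, $p_j=\argmin_S\psi_j$.
\State $B=\sum_j\omega_jB_j$,\quad $\alpha=\sum_j\omega_j\alpha_j$,\quad $p=\alpha^{-1}\sum_j\omega_j\alpha_jp_j$.
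\State Run Algorithm \ref{a_basic} with $M=2n+1$, $x^0=\hat x^n$, $z^0=p$, $A_0=B$, $\kappa=\alpha^2/(\eta_nB)$,
\Statex \hspace{3em}$\nu_i=\mu_0/(n^2+i)$, $b_i=\alpha/\sigma_n$, and $c_i=\vartheta_n\alpha/\sigma_n$ for $i\ge2$. Set $h=\alpha^{-1}\sum_ia_i\ell_i$.
\State Set $(\hat x^{n+1},V_{n+1})=(x^M,U_M)$ if $U_M\le V_n$, and $(\hat x^{n+1},V_{n+1})=(\hat x^n,V_n)$ otherwise.
\For{every model $j$}
\State $X_j=(B_j+\alpha_j)V_{n+1}-B_jV_n-\alpha_j\varepsilon_n-\min_S(\psi_j+\alpha_jh)+\min_S\psi_j$.
\State If $X_j\le n^{-3/4}/\omega_j$, \emph{accept} the round: $B_j\gets B_j+\alpha_j$, $\psi_j\gets\psi_j+\alpha_jh$.
\State Otherwise \emph{reject} it and keep $B_j$ and $\psi_j$.
\State $D_j\gets D_j+\min\{X_j,n^{-3/4}/\omega_j\}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The output after $k$ calls is $\hat x^{\lfloor\sqrt k\rfloor}$. Each $\psi_j$ is an affine function plus $\frac12\|\cdot-\bar x\|^2$, so each minimization is one projection. Round $n$ has $\lfloor n^{1/12}\rfloor$ models. Thus $k$ calls require $2k+o(k)$ projections, and all points are feasible. Unlike S-APG, the method uses the values of $f_\mu$ as well as its gradients.

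Three ingredients are borrowed from online learning: experts started at different times \cite{hazan09}, sharing one gradient among experts through a weighted average \cite{erven16}, and weights given by the derivative of a potential \cite{cesa03}. Here they ensure that no model lags far behind.

\begin{lmm}\label{l_share}
Under Assumption \ref{asm}, at the beginning of round $n$ we have $f(\hat x^n)\le V_n$ and
\begin{equation}\label{pot}
\sum_j\Big(D_j+\frac{j^3}2[D_j]_+^2\Big)\le\frac{1+\log n}2.
\end{equation}
\end{lmm}
\begin{proof}
By \eqref{sand} and induction, $V_n\ge f_\nu(\hat x^n)+\beta\nu$ for $0\le\nu\le\mu_0/n^2$. This proves the first claim and allows the choice $U_0=V_n$ in Lemma \ref{l_lyap}.

In round $n$ we have $\sum_ia_i=\alpha\le B$. Hence $c_i/A_{i-1}\le\vartheta_n/\sigma_n\le\delta$. The left-hand side of the second condition in \eqref{cond} is at most $(1+\vartheta_n)\Lambda_M\alpha^2/(\sigma_n^2B)=\kappa$. Lemma \ref{l_lyap} therefore gives
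\begin{equation}\label{round}
(B+\alpha)V_{n+1}\le BV_n+\alpha\big(h(u)+\varepsilon_n\big)+\frac{\alpha^2}{2\eta_nB}\|u-p\|^2\qquad(u\in S).
\end{equation}
Let $p_j^+=\argmin_S(\psi_j+\alpha_jh)$ and take $u=\alpha^{-1}\sum_j\omega_j\alpha_jp_j^+$. Strong convexity of $\psi_j$ gives
\[
\min_S(\psi_j+\alpha_jh)-\min_S\psi_j\ge\alpha_jh(p_j^+)+\tfrac12\|p_j^+-p_j\|^2.
\]
The Cauchy--Schwarz inequality and $\alpha_j^2\le\eta_nB_j$ give
\[
\alpha^2\|u-p\|^2\le\Big(\sum_j\omega_j\alpha_j^2\Big)\sum_j\omega_j\|p_j^+-p_j\|^2\le\eta_nB\sum_j\omega_j\|p_j^+-p_j\|^2.
\]
Since $h$ is affine, these two inequalities and \eqref{round} imply $\sum_j\omega_jX_j\le0$.

Let $J=\lfloor n^{1/12}\rfloor$, let $d_j=\min\{X_j,n^{-3/4}/\omega_j\}$ be the increment of $D_j$, and put $d_j'=\max\{d_j,-Jn^{-3/4}\}$. Then $|d_j'|\le Jn^{-3/4}$. We claim that $\sum_j\omega_jd_j'\le0$. If $d_j'=d_j$ for all $j$, this follows from $d_j\le X_j$. Otherwise one term of the sum is at most $-Jn^{-3/4}$, while every other term is at most $n^{-3/4}$.

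The function $\phi_j(t)=t+j^3[t]_+^2/2$ is increasing, its derivative is $j^3$-Lipschitz continuous, and $\phi_j'(D_j)=\omega_j$. Consequently,
\[
\sum_j\big(\phi_j(D_j+d_j)-\phi_j(D_j)\big)\le\sum_j\Big(\omega_jd_j'+\frac{j^3}2(d_j')^2\Big)\le\frac{J^6n^{-3/2}}2\le\frac1{2n}.
\]
A new model enters with $\phi_j(D_j)=0$, so summation over the rounds proves \eqref{pot}.
\end{proof}

\begin{thm}\label{t_any}
Let Assumption \ref{asm} hold, let $\mu_0>0$, and let $q>1$ solve $\Xi(q)=LR^2/(2(1+\theta)\beta\mu_0^2)$. For every $k\ge1$, the output of Algorithm \ref{a_any} after $k$ calls satisfies
\[
f\big(\hat x^{\lfloor\sqrt k\rfloor}\big)-f^*\le\frac{q\beta\mu_0}{k}\big(1+C_0k^{-1/25}\big),
\]
where $C_0$ depends only on $L,L',\beta,\delta,\mu_0$, and $R$.
\end{thm}
\begin{proof}
All implied constants below depend only on these six numbers. Put $\eta=4(1+\theta)\mu_0/L$. The definition of $\eta_n$ gives
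\begin{equation}\label{eta}
0<\eta_{\min}:=\inf_t\eta_t\le\eta_n\le\eta,\qquad \sqrt\eta-\sqrt{\eta_n}=O(1/n).
\end{equation}

\emph{Step 1: the estimate provided by one model.}
Consider model $j$ at the beginning of a round $n\ge n_j:=j^{12}$. Let $E_j$ be the sum of $\alpha_j\varepsilon_t$ over the rounds $t$ that it has accepted. Let $Z_j$ be the sum of $t^{-3/4}/\omega_j$ over the rounds that it has rejected. In both sums, $\alpha_j$ and $\omega_j$ take their values in round $t$.

Put $P_j=B_jV_n-\min_S\psi_j$. At creation, $\min_S\psi_j\ge B_j(V_1-\beta\mu_0)$ because $1/B_j\ge L_0$. Since $V_n$ is nonincreasing, $P_j\le\beta\mu_0/(jL_0)$ at that time. An accepted round $t$ changes both $P_j$ and $D_j+E_j$ by $X_j+\alpha_j\varepsilon_t$. A rejected round does not increase $P_j$, and it increases $Z_j$ and $D_j$ equally. Therefore $P_j+Z_j\le D_j+E_j+\beta\mu_0/(jL_0)$.

Since $\bar\ell\le f$ and $h\le f$ on $S$, we also have $\psi_j(x^*)\le B_jf^*+R^2/2$. Thus
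\begin{equation}\label{cert}
B_j(V_n-f^*)+Z_j\le\frac{R^2}2+E_j+D_j+\frac{\beta\mu_0}{jL_0}.
\end{equation}
Both terms on the left are nonnegative.

\emph{Step 2: bounds on $E_j$ and $D_j$.}
A round increases $\sqrt{B_j}$ by at most $\alpha_j/(2\sqrt{B_j})\le\sqrt\eta/2$. In round $t$ we therefore have $\alpha_j\le\sqrt{\eta/L_0}+\eta(t-n_j)/2$. Comparison of sums with integrals gives
\begin{equation}\label{E}
E_j\le\beta\mu_0\sum_{t=n_j}^{n-1}\frac{\sqrt{\eta/L_0}+\eta(t-n_j)/2}{t^2}
\le\frac{\eta\beta\mu_0}2\Big(\log\frac n{n_j}-1+\frac{n_j}n\Big)+O(1/n_j).
\end{equation}
For $n\ge2$, \eqref{cert} and \eqref{E} imply $D_j\ge-O(\log n)$ for every model. Then \eqref{pot} gives
\begin{equation}\label{D}
j^3[D_j]_+^2=O(n^{1/12}\log n),\qquad \omega_j=O\big(n^{1/6}\sqrt{\log n}\big),
\end{equation}
where the second bound uses $j\le n^{1/12}$. The right-hand sides increase with $n$, so these bounds also cover all earlier rounds.

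\emph{Step 3: choice of the model.}
Let $n$ be large, and put $\rho=n^{-1/12}\sqrt{\log n}$ and $j=\lfloor(n/q)^{1/12}\rfloor$. Then $1/j=O(n^{-1/12})$ and $n_j/n=1/q-O(\rho)$, and \eqref{D} gives $[D_j]_+=O(\rho)$. The equation for $q$ reads $R^2/2=\eta\beta\mu_0\Xi(q)/4$. Hence \eqref{cert} and \eqref{E} yield
\begin{align}
B_j(V_n-f^*)+Z_j&\le\frac{\eta\beta\mu_0}4\Big(\Xi(q)+2\log q-2+\frac2q\Big)+O(\rho)\notag\\
&=\frac{\eta\beta\mu_0}4\,q\Big(1-\frac1q\Big)^2+O(\rho).\label{num}
\end{align}
In particular, $Z_j=O(1)$. By \eqref{D}, each rejection has added at least a constant multiple of $n^{-11/12}/\sqrt{\log n}=1/(n\rho)$ to $Z_j$. Model $j$ has therefore rejected $O(n\rho)$ rounds, and it has accepted at least $n(1-1/q-O(\rho))$ rounds.

\emph{Step 4: growth of $B_j$.}
An accepted round with $B_j<\eta$ multiplies $B_j$ by at least $1+\sqrt{\eta_{\min}/\eta}$. Since $B_j$ starts at $1/(jL_0)$, there are $O(\log n)$ such rounds. In every other accepted round $t$ we have $\alpha_j=\sqrt{\eta_tB_j}$. The inequality $\sqrt{1+s}\ge1+s/2-s^2/8$ for $s\ge0$ shows that $\sqrt{B_j}$ then grows by at least
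\[
\frac{\sqrt{\eta_t}}2-\frac{\eta_t}{8\sqrt{B_j}}\ge\frac38\sqrt{\eta_{\min}}.
\]
Thus $\sqrt{B_j}\ge\frac38r\sqrt{\eta_{\min}}$ at the beginning of the $r$-th of these rounds, and the terms $\eta_t/(8\sqrt{B_j})$ sum to $O(\log n)$. By \eqref{eta}, so do the differences $\sqrt\eta-\sqrt{\eta_t}$. With the count from Step 3, we obtain
\[
\sqrt{B_j}\ge\frac{\sqrt\eta}2\,n\Big(1-\frac1q-O(\rho)\Big).
\]

Substitution into \eqref{num} gives $f(\hat x^n)-f^*\le V_n-f^*\le q\beta\mu_0n^{-2}(1+O(\rho))$. For $n=\lfloor\sqrt k\rfloor$ we have $n^2=k(1-O(k^{-1/2}))$ and $\rho=O(k^{-1/25})$. This proves the claim for all $k$ beyond a threshold depending only on the six numbers. The remaining $k$ are covered by enlarging $C_0$, because $V_n-f^*\le V_1-f^*\le\beta\mu_0+L_0R^2/2$.
\end{proof}

\begin{rmk}
The integral in \eqref{xi} gives $\Xi(q)\ge(q-2)/4$, and hence
\[
q\beta\mu_0\le\frac{2LR^2}{(1+\theta)\mu_0}+2\beta\mu_0.
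\]
Already for $\delta=0$, this rough estimate replaces the factor $6\log k$ in \eqref{old} by $2$. The exact value is $q\beta\mu_0=qR\sqrt{\beta L}/\sqrt{2(1+\theta)\Xi(q)}$. As $\mu_0$ varies, $q$ ranges over $(1,\infty)$, so the best $\mu_0$ gives the leading term
\[
\sqrt{\frac2{1+\theta}}\;C_*\,\frac{R\sqrt{\beta L}}k.
\]
This choice of $\mu_0$ depends on $R$ but not on $k$.
\end{rmk}

\section{Lower bounds}

We take $S=\R^m$, $\bar x=0$, and $L'=0$. Instances of this kind satisfy Assumption \ref{asm} for every $\delta\ge0$ and $L'\ge0$. A deterministic method chooses a point $y^i$ and a parameter $\nu_i>0$ from the answers to its previous calls, and it outputs a point $x^N$ after $N$ calls. It may know $L,\beta,R$, and $N$. Let $\err_N$ be the supremum of $f(x^N)-f^*$ over all such instances with $m=2N+2$ and $\|x^*\|\le R$.

We use a resisting oracle \cite{ny83} and a smoothed maximum of affine functions, as in \cite{guzman15}. Exact lower bounds for prescribed proximal steps are given in \cite{jang}. The additional feature here is that the height of each affine piece depends on $\mu$, which uses the freedom in Assumption \ref{asm}(iii).

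\begin{lmm}\label{l_hard}
Let $0<\beta'<\beta$, $C>0$, $n=N+1$, and $G_i=C/\sqrt{ni}$. For every deterministic method there is an instance in $\R^{2n}$ such that $f(x^N)-f^*\ge C/n$ and
\[
\|x^*\|^2\le W_n+\frac{C^2(1+\log n)}{2L(\beta-\beta')n},\qquad
W_n:=\frac2L\sum_{i=1}^{n-1}(i+1)\nu_i\frac{[G_i-\beta'\nu_i]_+^2}{G_i}.
\]
Here $\nu_1,\ldots,\nu_N$ are the parameters that the method uses on this instance.
\end{lmm}
\begin{proof}
Put $\Gamma=\sqrt{2L(\beta-\beta')}$, and regard the output as a last point $y^n=x^N$ with $\nu_n=0$. On receiving $(y^i,\nu_i)$, choose a unit vector $e_i$ orthogonal to $y^1,\ldots,y^i$ and $e_1,\ldots,e_{i-1}$. Define
\begin{gather*}
\gamma_i=\min\Big\{\Gamma,\sqrt{L(G_i-G_{i+1})/\nu_i}\Big\}\quad(i<n),\qquad\gamma_n=\Gamma,\\
\pi_{i,\mu}(w)=\gamma_i\ang{e_i,w}+G_i-\beta'\max\{\mu,\nu_i\},\qquad F^i_\mu=\max\{0,\pi_{1,\mu},\ldots,\pi_{i,\mu}\},\\
f^i_\mu(x)=\min_w\Big\{F^i_\mu(w)+\frac L{2\mu}\|w-x\|^2\Big\}\quad(\mu>0),\qquad f^i_0=F^i_0.
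\end{gather*}
The $i$-th call is answered with the value and the gradient of $f^i_{\nu_i}$ at $y^i$. The final instance is $f_\mu=f^n_\mu$.

We first verify Assumption \ref{asm}. For $\mu>0$, $f_\mu$ is a Moreau envelope, so it is convex and its gradient is $(L/\mu)$-Lipschitz continuous. By the minimax theorem, for all $\mu\ge0$,
\[
f_\mu(x)=\max_{\xi\ge0,\ \sum_i\xi_i\le1}\Big\{\sum_{i=1}^n\xi_i\pi_{i,\mu}(x)-\frac\mu{2L}\sum_{i=1}^n\xi_i^2\gamma_i^2\Big\}.
\]
For fixed $\xi$, the expression in braces is nonincreasing in $\mu$ and has Lipschitz constant at most $\beta'+\Gamma^2/(2L)=\beta$ in $\mu$. The maximum inherits both properties, which is (iii).

Next, we show that the answers agree with the final instance. Fix $i<n$, and let $w$ attain the minimum that defines $f^i_{\nu_i}(y^i)$. Then $w=y^i-(\nu_i/L)g$ for some $g$ in the convex hull of $0,\gamma_1e_1,\ldots,\gamma_ie_i$. Hence $\ang{e_i,w}\ge-\nu_i\gamma_i/L$, and $\ang{e_j,w}=0$ for $j>i$. For such $j$,
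\[
\pi_{j,\nu_i}(w)\le G_{i+1}-\beta'\nu_i\le G_i-\frac{\nu_i\gamma_i^2}L-\beta'\nu_i\le\pi_{i,\nu_i}(w).
\]
Thus $F^n_{\nu_i}(w)=F^i_{\nu_i}(w)$, while $F^n_{\nu_i}\ge F^i_{\nu_i}$ everywhere. The same $w$ therefore attains the minimum that defines $f_{\nu_i}(y^i)$. The two envelopes have the same value at $y^i$ and the same gradient $L(y^i-w)/\nu_i$.

Finally, $f\ge0$, and $f$ vanishes at
\[
x^*=-\sum_{i=1}^n\frac{[G_i-\beta'\nu_i]_+}{\gamma_i}e_i,
\]
whereas $f(x^N)\ge\pi_{n,0}(y^n)=G_n=C/n$. Since $G_i-G_{i+1}\ge G_i/(2(i+1))$, we have $\gamma_i^{-2}\le\Gamma^{-2}+2(i+1)\nu_i/(LG_i)$ for all $i\le n$. Together with $\sum_{i=1}^nG_i^2\le C^2(1+\log n)/n$, this gives the bound on $\|x^*\|^2$.
\end{proof}

\begin{thm}\label{t_low}
The following statements hold for deterministic methods.
\begin{enumerate}
\item[(a)] Every method satisfies $\liminf_{N\to\infty}N\,\err_N\ge\frac{3\sqrt6}4R\sqrt{\beta L}$.
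\item[(b)] If $\nu_i=\mu_0/i$, then $\liminf_{N\to\infty}N\,\err_N\ge q\beta\mu_0$, where $\Xi(q)=LR^2/(4\beta\mu_0^2)$.
\item[(c)] If $(\nu_i)_{i\ge1}$ is any positive sequence that is the same for all $N$ and all instances, then $\limsup_{N\to\infty}N\,\err_N\ge C_*R\sqrt{\beta L}$.
\end{enumerate}
\end{thm}
\begin{proof}
In each part, fix $C>0$ below the claimed bound. For fixed $\beta'<\beta$, the term added to $W_n$ in Lemma \ref{l_hard} tends to zero. It thus suffices to find $\beta'$ with $\limsup W_n<R^2$ in (a) and (b), and with $\liminf W_n<R^2$ in (c).

(a) For $G>0$, the maximum of $\nu[G-\beta'\nu]_+^2$ over $\nu>0$ is $4G^3/(27\beta')$. Hence
\[
W_n\le\frac{8C^2}{27\beta'L}\cdot\frac1n\sum_{i=1}^{n-1}\frac{i+1}i\longrightarrow\frac{8C^2}{27\beta'L}.
\]
The limit is less than $R^2$ when $\beta'$ is close to $\beta$.

(b) Choose $\beta'$ so that $q':=C/(\beta'\mu_0)<q$. With $t_i=i/n$,
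\[
W_n=\frac{2\beta'\mu_0^2}L\cdot\frac1n\sum_{i=1}^{n-1}\frac{i+1}i\,\frac{q'}{\sqrt{t_i}}\Big[1-\frac1{q'\sqrt{t_i}}\Big]_+^2.
\]
The summand vanishes for $t_i\le(q')^{-2}$. Convergence of Riemann sums and the substitution $s=q'\sqrt t$ give
\[
W_n\longrightarrow\frac{4\beta'\mu_0^2}L\,\Xi(q')<\frac{4\beta\mu_0^2}L\,\Xi(q)=R^2.
\]

(c) We average $W_n$ with the weights $1/n$. Fix $i$, and put $s=\beta'\nu_i$ and $G(t)=C/\sqrt{ti}$. The function $t\mapsto[G(t)-s]_+^2/(tG(t))$ is nonincreasing, so
\[
\sum_{n>i}\frac{[G(n)-s]_+^2}{nG(n)}\le\int_i^\infty\frac{[G(t)-s]_+^2}{G(t)}\frac{dt}t
=2\int_0^{C/i}\Big[1-\frac sG\Big]_+^2dG=2s\,\Xi\Big(\frac C{is}\Big)\le\frac{C^2}{2C_*^2i^2s}.
\]
The last inequality is $\Xi(q)\le q^2/(4C_*^2)$, which holds for all $q>0$ by \eqref{xi}. Since $\nu_i$ does not depend on $n$, we may exchange the order of summation to obtain
\[
\sum_{n=2}^K\frac{W_n}n\le\frac{C^2}{C_*^2\beta'L}\sum_{i=1}^{K-1}\frac{i+1}{i^2}=\frac{C^2}{C_*^2\beta'L}\big(\log K+O(1)\big).
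\]
Therefore $\liminf W_n\le C^2/(C_*^2\beta'L)$, which is less than $R^2$ when $\beta'$ is close to $\beta$.
\end{proof}

\begin{rmk}
For $\delta>0$, part (a) matches Theorem \ref{t_fix}, part (b) matches Theorem \ref{t_any} for every $\mu_0$, and part (c) matches Theorem \ref{t_any} for the best $\mu_0$. The hard instance depends on $N$, so Theorem \ref{t_low} does not restrict little-$o$ rates for a fixed problem, such as those studied in \cite{wu23}. It also does not cover methods that access a saddle-point representation of $f$ directly.
\end{rmk}

\section{Comparison of the constants}

Table \ref{tab} lists the constant $C$ in the leading term $CR\sqrt{\beta L}/k$ after the free parameter of each bound has been tuned. The entry for \cite{duchi12} comes from Theorem 1 there, with exact gradients and the Euclidean prox-function. The entry for \cite{jang} results from minimizing $LR^2/(\mu k^2)+\beta\mu$, granting that $R$ also bounds the distance to a minimizer of $f_\mu$ over $S$.

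\begin{table}[ht]
\centering
\begin{tabular}{lcll}
\hline
Method & Needs $k$ & Smoothing & $C$\\
\hline
S-APG \cite{nk} & no & general, on $S$ & grows with $k$\\
Duchi et al.\ \cite{duchi12} & no & convolution & $6.928$\\
Tran-Dinh \cite{tran17} & no & quadratic, on $\R^m$ & $2.449$\\
Theorem \ref{t_any}, $\delta=0$ & no & general, on $S$ & $2.811$\\
Theorem \ref{t_any}, $\delta>0$ & no & general, on $S_\delta$ & $1.988$\\
\hline
Fixed $\mu$ \cite{nesterov05} & yes & general, on $S$ & $2.828$\\
Fixed $\mu$ with OptISTA \cite{jang} & yes & general, on $\R^m$ & $2$\\
Theorem \ref{t_fix}, $\delta=0$ & yes & general, on $S$ & $2.598$\\
Theorem \ref{t_fix}, $\delta>0$ & yes & general, on $S_\delta$ & $1.837$\\
\hline
\end{tabular}
\caption{Leading constants. The two entries with $\delta>0$ are optimal in the sense of Theorem \ref{t_low}.}\label{tab}
\end{table}

These are worst-case bounds. The remainder in Theorem \ref{t_any} decays slowly and has not been optimized, and we make no claim about the practical speed of Algorithm \ref{a_any}.

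Two questions are not settled here. For $\delta=0$, our tuned upper bounds exceed the lower bounds by a factor of $\sqrt2$. For $\delta>0$, methods that do not know $k$ but choose $\mu$ adaptively have an optimal constant between $3\sqrt6/4$ and $C_*$, and we have not determined its value.

\end{document}
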